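# Smooth Robust Tensor Completion without Bounded Iterates: Convergence Guarantee with Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth robust tensor completion (SRTC) splits a partially observed video into a low-rank background and a foreground of small total variation. Its solver, tenPAM, was stated to converge from every starting point. However, this paper shows that the statement fails on an open set of videos, because the iterates escape to infinity. A convergence theory that does not need bounded iterates is therefore developed for the unchanged algorithm. For every sampling pattern and almost every video, the fit to the observed pixels converges in quadratic mean along every run. If the completed video stays bounded, this fit converges in the ordinary sense, and for every video the objective converges at the rate $O(k^{-1/3})$. The exponent $1/3$ is optimal. Runs that do not escape have objective rate $o(1/k)$, and conditions for their linear convergence are given.

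**Keywords:** Robust Tensor Completion, Tensor Proximal Alternating Minimization (tenPAM), Unbounded Iterates, Generic Error Bound, Rate of Convergence.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega,\ \bar\Omega,\ F$ | Observed entries, missing entries, observed data |
| $P=(P_1,P_2,P_3)$ | Projectors onto the Tucker subspaces |
| $X,\ L,\ S,\ E$ | Completed video, background, foreground, residual |
| $J$ | Constant tensor of unit norm |
| $g,\ G$ | Total variation penalty, objective function |
| $s,\ \sigma$ | Slope, weighted slope |
| $d_k,\ \Delta_k$ | One-step decrease and remaining decrease of $G$ |

## 1. Introduction

Detecting moving objects in a video usually starts by separating them from the scene behind them. Since the work of Candès et al. (2011), this scene has commonly been modeled by a low-rank array. When pixels are missing, the separation has to be combined with a completion step. Shen, Xie and Kong (2022) did so in the SRTC model, which joins a Tucker background to a total variation (TV) foreground, and they solved it by tensor proximal alternating minimization (tenPAM).

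Their main theorem states that every tenPAM sequence has finite length and converges to a critical point. They leave the rate as an open question. The proof relies on a proposition in their Section 4 asserting that the iterates are bounded. That proposition estimates the length of a step by the decrease of the objective, whereas their descent lemma estimates only the *square* of the length. The gap cannot be closed: the background and the foreground may diverge in opposite directions.

This study determines what still converges in that situation, and how fast. Its contributions are the following.

- **Convergence without boundedness.** For every sampling pattern and almost every video, the residual of every run converges in quadratic mean to one of finitely many limits (Theorem 8(i)).
- **A sharp rate.** If only the completed video is bounded, the objective converges at the rate $O(k^{-1/3})$ for every video, whatever the dimensions and ranks. For almost every video, the residual converges as well (Theorem 8(ii)). The hypothesis is automatic for complete data, and Proposition 11 gives a certificate for it when pixels are missing.
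- **A counterexample.** On an open set of videos, tenPAM diverges from its standard initialization and attains the above rate (Theorem 10).
- **Faster rates for convergent runs.** Their objective rate is always $o(1/k)$. For temporal rank one and almost every video, they converge linearly under two rank conditions at the limit (Theorem 12).

Section 2 reviews notation and related work, and Section 3 describes the model and the algorithm. Section 4 proves the main theorem. Section 5 presents the divergent example, and Section 6 concludes. Appendix A contains the boundedness certificate and the linear rate.

## 2. Notation and Research Background

Section 2.1 collects notation and standard facts. Section 2.2 reviews three lines of related work, and Section 2.3 identifies what they leave open.

### 2.1 Notation and Basic Facts

Let $\mathbb T=\mathbb R^{I_1\times I_2\times I_3}$, where the third mode is time. Unmarked norms are Frobenius norms. The mode-$n$ unfolding of $Y$ is $Y_{(n)}$, and $(Y\times_nA)_{(n)}=AY_{(n)}$. Thus
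$$\langle E,L\times_nA\rangle=\langle E_{(n)}L_{(n)}^\top,A\rangle .$$
Contractions with vectors are written as $Y(\cdot,\cdot,u)$, and similarly for the other modes. The operator $\mathcal P_\Omega$ projects onto the space $\mathbb T_\Omega$ of tensors supported on $\Omega$. The constant $C$ may change from line to line but never depends on the iteration number.

Let $e_n=I_n^{-1/2}(1,\dots,1)^\top$ and $J=e_1\otimes e_2\otimes e_3$. A foreground is decomposed as $S=cJ+\tilde S$ with $\tilde S\perp J$. The TV penalty is $g(S)=\lambda\|DS\|_1$, where $\lambda>0$ and $D$ stacks the first differences in the three modes. It has two elementary properties.

- **(G1)** $\|\tilde S\|\le Cg(S)$. Every $\xi\in\partial g(S)$ satisfies $\xi\perp J$ and $\langle\xi,S\rangle=g(S)$.
- **(G2)** Put $\mathcal K(R)=\{S:2R\in\partial g(S)\}$. For each $R$ there is $\kappa>0$ such that $\operatorname{dist}(2R,\partial g(S))<\kappa$ implies $S\in\mathcal K(R)$. This holds because $\partial g$ takes only finitely many values, all compact. Note that $\mathcal K(0)=\mathbb RJ$.

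The following facts from semialgebraic geometry are used (Bochnak et al., 1998; van den Dries and Miller, 1996).

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function is $C^1$ on the cells of a finite cylindrical decomposition.
- A semialgebraic set is Lebesgue null unless it has an interior point.
- A semialgebraic $h:(0,1)\to\mathbb R$ either vanishes near $0$, or satisfies $h(t)\sim at^\alpha$ and $th'(t)/h(t)\to\alpha$ as $t\to0$, with $a\ne0$ (Puiseux expansion).

### 2.2 Related Work

#### 2.2.1 Proximal Alternating Minimization

The Kurdyka–Łojasiewicz (KŁ) method shows that a descent sequence with a cluster point has finite length (Attouch et al., 2010, 2013; Bolte et al., 2014). Its rates depend on an exponent that is usually unknown (Attouch and Bolte, 2009). Alternating methods for the Tucker approximation of a complete tensor are analyzed by Xu (2018) and Li et al. (2026).

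#### 2.2.2 Exponents and Generic Data

Drusvyatskiy et al. (2016) proved nondegeneracy of semialgebraic problems under generic perturbations. Hu and Li (2018) obtained generic linear convergence for rank-one tensor approximation. Hu and Ye (2025) treated least squares over smooth varieties, under assumptions that send critical points to smooth points of the model. Josz and Ouyang (2026) computed KŁ exponents using constant rank and symmetry.

#### 2.2.3 Escape to Infinity

Low-rank models may fail to have minimizers (de Silva and Lim, 2008; Tanner et al., 2019). Kurdyka et al. (2000) proved a Sard theorem for critical values at infinity, and D'Acunto and Grandjean (2005) proved a gradient inequality near such values. Escaping gradient flows converge in direction (Grandjean, 2007; Do et al., 2026).

### 2.3 Research Gap Identification

The convergence results of Sections 2.2.1 and 2.2.2 require a finite cluster point. The directional limits of Section 2.2.3 concern continuous time, and they do not determine a bounded quantity such as the residual. Neither applies to the fit produced by an escaping tenPAM run. The main tool introduced here is a Lipschitz error bound for the residual that remains valid at infinity (Lemma 7(c)).

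## 3. Model and Algorithm

Sections 3.1 and 3.2 restate the method of Shen et al. (2022) in terms of projectors. Section 3.3 introduces two measures of stationarity.

### 3.1 The SRTC Model

Fix ranks $1\le r_n\le I_n$. A state is a triple $z=(P,S,X)$, where $P_n$ is an orthogonal projector of rank $r_n$ and $S,X\in\mathbb T$. Put
$$\Pi_PY=Y\times_1P_1\times_2P_2\times_3P_3,\qquad L=\Pi_P(X-S),\qquad E=X-S-L .$$
Then $\Pi_PE=0$. Given $F\in\mathbb T_\Omega$, the model minimizes
$$G(z)=\|E\|^2+g(S)\quad\text{over}\quad\mathcal Z_F=\{z:\mathcal P_\Omega X=F\}.$$

### 3.2 The tenPAM Algorithm

Starting from any $z^0\in\mathcal Z_F$, each iteration performs five updates.

**Optimization over $P$.** For $n=1,2,3$ in turn, $P_n^{k+1}$ is any minimizer of $G+\rho\|P_n-P_n^k\|^2$, with the other variables at their current values. Here $\rho>0$. Write $\Pi=\Pi_{P^{k+1}}$.

**Optimization over $S$.**
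$$S^{k+1}=\arg\min_S\ \|X^k-S-\Pi(X^k-S^k)\|^2+g(S)+\rho\|S-S^k\|^2. \tag{1}$$

**Optimization over $X$.**
$$X^{k+1}=\arg\min_{\mathcal P_\Omega X=F}\ \|X-S^{k+1}-\Pi(X^k-S^{k+1})\|^2+\rho\|X-X^k\|^2. \tag{2}$$

As in the original analysis, the subproblems are solved exactly and no stopping rule is applied. The resulting sequence is called a *run*. It *escapes* if $\|z^k\|\to\infty$.

### 3.3 Stationarity Measures

Along a differentiable curve of states, differentiating $L=\Pi_PL$ gives $\dot L=\Pi_P\dot L+\sum_nL\times_n\dot P_n$. Since $\Pi_PE=0$,
$$\tfrac{d}{dt}\|E\|^2=2\langle E,\dot X-\dot S\rangle-2\sum_n\langle E,L\times_n\dot P_n\rangle. \tag{3}$$

**Definition 1.** The *slope* $s(z)$ is the least $s\ge0$ such that
$$\|\mathcal P_{\bar\Omega}E\|\le s,\qquad \operatorname{dist}(2E,\partial g(S))\le s,\qquad |\langle E,L\times_nA\rangle|\le s\,(\|L\times_nA\|+\|A\|)$$
for all $n$ and all $A\in\mathbb R^{I_n\times I_n}$. With $\nu=1+\|X\|$, the *weighted slope* is
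$$\sigma(z)=\nu\,s(z)+|c\,\langle E,J\rangle| .$$

Both functions are semialgebraic, and $|\langle E,J\rangle|\le s$ by (G1). Let $\partial G$ denote the limiting subdifferential of $G$ plus the indicator of $\mathcal Z_F$. The nonsmooth terms are separable, so (3) gives
$$\operatorname{dist}(0,\partial G(z))\le C(1+\|L\|)\,s(z). \tag{4}$$

## 4. Convergence Analysis of tenPAM without Boundedness

Write $G_k=G(z^k)$, $d_k=G_k-G_{k+1}$, $s_k=s(z^k)$ and $\sigma_k=\sigma(z^k)$. The first two lemmas are the usual descent estimates, but their constants do not depend on the size of the iterates.

**Lemma 2 (Sufficient decrease).** *Every run satisfies $\rho\|z^{k+1}-z^k\|^2\le d_k$. Each of the five updates changes $L$ and $E$ by at most $C\sqrt{d_k}$, where $C$ depends only on $\rho$ and an upper bound for $G_0$.*

*Proof.* Without their proximal terms, the objectives in (1) and (2) majorize $G$ and agree with it at the current state, up to the constant $g(S^{k+1})$ in (2). Hence each of the five updates decreases $G$ by at least $\rho$ times its squared length. This proves the first claim. It also proves the second claim for (1) and (2), since $L$ and $E$ are orthogonal projections of $X-S$.

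Consider an update of mode $n$ from a projector $Q_0$ to a projector $Q$, with decrease $\delta\ge\rho\|Q-Q_0\|^2$. Let $Z$ be the mode-$n$ unfolding of $X-S$ after the other two projectors are applied. Then $L_{(n)}$ changes from $Q_0Z$ to $QZ$.

The projector $Q$ maximizes $\langle ZZ^\top+2\rho Q_0,\cdot\rangle$, so it commutes with $ZZ^\top+2\rho Q_0$. Immediately after the update, therefore,
$$E_{(n)}L_{(n)}^\top=(I-Q)ZZ^\top Q=-2\rho(I-Q)Q_0Q. \tag{5}$$

Put $W=(I-Q)Z$ and $N=(I-Q_0)QZ$. Then $\|W\|^2\le\|E\|^2\le G_0$, and (5) gives
$$\langle N,W\rangle=2\rho\operatorname{tr}\big((I-Q_0)\,QQ_0Q\big)\ge0 .$$
From $(I-Q_0)Z=N+(I-Q_0)W$ it follows that
$$\delta=\|(I-Q_0)Z\|^2-\|W\|^2\ge\|N\|^2-\|Q_0W\|^2 .$$
Finally, $(Q-Q_0)Z=N-Q_0W$ is an orthogonal decomposition, and $Q_0W=(Q_0-Q)W$. Hence
$$\|(Q-Q_0)Z\|^2\le\delta+2\|Q_0W\|^2\le(1+2G_0/\rho)\,\delta.\qquad\blacksquare$$

**Lemma 3 (Slope bound).** *Every run satisfies $s_{k+1}\le C\sqrt{d_k}$, with the same dependence of $C$ as in Lemma 2.*

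*Proof.* The optimality conditions of (1) and (2) are
$$2\big(X^k-S^{k+1}-\Pi(X^k-S^k)\big)-2\rho(S^{k+1}-S^k)\in\partial g(S^{k+1}),$$
$$\mathcal P_{\bar\Omega}\big(X^{k+1}-S^{k+1}-\Pi(X^k-S^{k+1})+\rho(X^{k+1}-X^k)\big)=0 .$$
With Lemma 2, they give the first two inequalities of Definition 1.

Let $E',L'$ be the values just after the update of mode $n$, and let $E,L$ be the values at $z^{k+1}$. Then
$$\langle E,L\times_nA\rangle=\langle E',L'\times_nA\rangle+\langle E-E',L\times_nA\rangle+\langle E',(L-L')\times_nA\rangle .$$
By (5), the first term is at most $2\rho\|P_n^{k+1}-P_n^k\|\|A\|$ in absolute value. Lemma 2 and $\|E'\|^2\le G_0$ now give the third inequality. ∎

The next lemma removes the mean of the foreground from the estimates, at the price of a square root. It is the source of the exponent $1/3$.

**Lemma 4 (Comparison of slopes).** *Every state satisfies $\sigma\le(\nu+|c|)s$. On each sublevel set $\{G\le\gamma\}$,*
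$$\sigma\le C\nu\,(s+\sqrt s).$$

*Proof.* The first claim follows from $|\langle E,J\rangle|\le s$. It implies the second when $|c|\sqrt s\le\nu$, so assume $|c|\sqrt s>\nu$.

Put $V=L+cJ=X-E-\tilde S$ and $a_n=(I-P_n)e_n$. Because $L\times_n(I-P_n)=0$, every state in the sublevel set satisfies
$$\|V\|\le C\nu,\qquad |c|\,\|a_n\|=\|V\times_n(I-P_n)\|\le C\nu. \tag{6}$$
Let $A_n=a_ne_n^\top$. Expanding $\Pi_PJ=(e_1-a_1)\otimes(e_2-a_2)\otimes(e_3-a_3)$ in $\langle E,\Pi_PJ\rangle=0$ gives
$$\langle E,J\rangle=\sum_n\langle E,J\times_nA_n\rangle+O\big(\max_n\|a_n\|^2\big).$$
Multiply by $c$ and substitute $cJ=V-L$. By (6), $\|V\times_nA_n\|\le C\nu^2/|c|$ and $\|L\times_nA_n\|\le C\nu$. Therefore
$$|c\langle E,J\rangle|\le C(\nu s+\nu^2/|c|)\le C\nu(s+\sqrt s).\qquad\blacksquare$$

Two propositions prepare the error bound. The first differentiates $G$ along curves on which the data may also vary.

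**Proposition 5.** *Suppose that a curve $z(t)$ and the function $G(z(t))$ are differentiable at a point where $G\le\gamma$. Put*
$$\omega=\sum_n\|\dot P_n\|+\|\dot E\|+\|\dot{\tilde S}\|+\frac{\|\dot X\|}{\nu}+\frac{|\dot c|}{1+|c|}.$$
*Then $|\dot G-2\langle E,\mathcal P_\Omega\dot X\rangle|\le C\sigma\omega$, where $C$ does not depend on the curve.*

*Proof.* Let $\xi\in\partial g(S)$ be nearest to $2E$. The function $g(S(t))-\langle\xi,S(t)\rangle$ is differentiable and minimal at the given point, so $\frac d{dt}g(S)=\langle\xi,\dot S\rangle$. By (3) and (G1),
$$\dot G-2\langle E,\mathcal P_\Omega\dot X\rangle=2\langle\mathcal P_{\bar\Omega}E,\dot X\rangle+\langle\xi-2E,\dot{\tilde S}\rangle-2\dot c\langle E,J\rangle-2\sum_n\langle E,L\times_n\dot P_n\rangle .$$
The first three terms are $O(\sigma\omega)$. Differentiating $L\times_n(I-P_n)=0$ gives
$$L\times_n\dot P_n=(\dot V-\dot cJ)\times_n(I-P_n),$$
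which has norm at most $C\nu\omega$ by (6). The last term is therefore $O(s\nu\omega)$. ∎

The second proposition is a standard consequence of the Puiseux theorem with parameters (Pawłucki, 1984). A direct proof is included.

**Proposition 6.** *Let $U\subset\mathbb R^p$ be open and let $h:U\times(0,1)\to\mathbb R$ be semialgebraic. For almost every $a\in U$, the gradient $\nabla_ah(a,t)$ exists for small $t$ and is $O(|h(a,t)|)$ as $t\to0$.*

*Proof.* By cell decomposition, almost every point lies in an open box $U'$ such that $h$ is $C^1$ and of constant sign on some $U'\times(0,t_0)$. Assume that this sign is nonzero, since otherwise there is nothing to prove.

Fix a coordinate $i$. If $\partial_ih/h$ is unbounded at $a$ as $t\to0$, its Puiseux expansion places $a$ in one of the semialgebraic sets
$$U_j=\{a\in U':|\partial_ih/h|(a,t)\ge t^{-1/j}\text{ for all }t<\min(t_0,1/j)\},\qquad j\ge1 .$$
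Suppose that $U_j$ contains a nontrivial segment $[a,a']$ in direction $i$. For each small $t$, the function $\partial_ih/h$ has constant sign on this segment. Integration gives
$$\big|\log|h(a',t)|-\log|h(a,t)|\big|\ge\|a'-a\|\,t^{-1/j}.$$
This is impossible, because both logarithms are $O(\log(1/t))$. Thus every $U_j$ has empty interior and is null. ∎

Let $\Gamma(F)$ be the set of real numbers $v$ for which some sequence in $\mathcal Z_F$, bounded or not, satisfies $G\to v$ and $\sigma\to0$. Parts (a) and (b) below adapt the results of Kurdyka et al. (2000) and D'Acunto and Grandjean (2005) to $\sigma$. Part (c) turns the envelope identity $\nabla_Fv=2E$ into an estimate at approximately critical states.

**Lemma 7 (Error bound).**

*(a) For every $F$, the set $\Gamma(F)$ is finite.*

*(b) For every $F$ and $v$, there are $C,\varepsilon>0$ such that $|G(z)-v|\le C\sigma(z)$ whenever $z\in\mathcal Z_F$ and $|G(z)-v|\le\varepsilon$.*

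*(c) There is a semialgebraic null set $\mathcal N\subset\mathbb T_\Omega$ with the following property. For $F\notin\mathcal N$ and $v\in\Gamma(F)$, there are $R_v\in\mathbb T_\Omega$ and $C,\varepsilon>0$ such that*
$$\|E(z)-R_v\|\le C\sigma(z)\quad\text{whenever } z\in\mathcal Z_F\text{ and }|G(z)-v|\le\varepsilon. \tag{7}$$

*Proof.* Call the entries of $P,E,\tilde S,X$ and $c$ the *coordinates* of a state. The entries of $P,E,\tilde S$ are bounded on sublevel sets. Hence, on a sublevel set, if every coordinate $h$ satisfies $|\dot h|\le K|h|$, then $\omega\le CK$.

(a) The set $\Gamma(F)$ is semialgebraic. If it is infinite, it contains an open interval $U$. For $(v,t)\in U\times(0,1)$, select semialgebraically $z(v,t)\in\mathcal Z_F$ with $|G-v|+\sigma<t$. Apply Proposition 6 to the coordinates and to $G-v$. For almost every $v$, differentiation in $v$ gives $\omega=O(1)$ and $\partial_vG=1+O(t)$. Proposition 5 gives instead $\partial_vG=O(\sigma)=O(t)$, a contradiction.

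(b) If the claim fails, there is a semialgebraic curve $z(t)\in\mathcal Z_F$ with $|G-v|\le t$ and $\sigma<t|G-v|$. The Puiseux expansions of the coordinates give $\omega=O(1/t)$, so $\dot G=O(|G-v|)$ by Proposition 5. But $G-v$ is nonzero and tends to $0$, so $t\dot G/(G-v)$ has a positive limit. This is a contradiction.

(c) The set $\{(F,v):v\in\Gamma(F)\}$ is semialgebraic with finite fibers. Outside a semialgebraic null set, $\mathbb T_\Omega$ is therefore a finite union of open cells, over each of which $\Gamma$ consists of finitely many $C^1$ semialgebraic branches. Fix one branch $v(F)$ and put $R(F)=\frac12\nabla v(F)$.

Call $F$ *bad* if, for every $t\in(0,1)$, some $z\in\mathcal Z_F$ satisfies
$$|G-v(F)|\le1,\qquad |G-v(F)|+\sigma<t\,\|\mathcal P_\Omega E-R(F)\|. \tag{8}$$
The bad set is semialgebraic. Suppose that it contains a ball, and select $z(F,t)$ semialgebraically on that ball so that (8) holds. Apply Proposition 6 to the coordinates and to
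$$h(F,t)=G(z(F,t))-v(F).$$
For almost every $F$, as $t\to0$, this gives $\nabla_Fh=O(|h|)$, and $\omega=O(1)$ in each coordinate direction of $F$. Since $\mathcal P_\Omega X(F,t)=F$, Proposition 5 gives
$$\nabla_Fh=2\big(\mathcal P_\Omega E-R(F)\big)+O(\sigma).$$
Thus $\|\mathcal P_\Omega E-R(F)\|=O(|h|+\sigma)$, which contradicts (8) for small $t$. The bad set is therefore null.

Let $\mathcal N$ be the union of the bad sets and the complement of the open cells. For $F\notin\mathcal N$,
$$\|\mathcal P_\Omega E-R(F)\|\le C(|G-v(F)|+\sigma)\quad\text{whenever }|G-v(F)|\le1 .$$
Part (b) and $\|\mathcal P_{\bar\Omega}E\|\le\sigma$ now give (7). ∎

The main theorem follows from Lemmas 2, 3, 4 and 7. Write $G_\infty=\lim G_k$ and $\Delta_k=G_k-G_\infty$. The set $\mathcal N$ depends only on the dimensions, the ranks, $\Omega$ and $\lambda$.

**Theorem 8 (Global convergence).** *Consider any run of tenPAM, with any ranks, any $\Omega$, and any $\lambda,\rho>0$.*

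*(i) If $F\notin\mathcal N$, there is a tensor $R$ such that*
$$\sum_{k\ge1}\frac{\|E^k-R\|^2}{k}<\infty,\qquad\text{and hence}\qquad\frac1k\sum_{j=1}^k\|E^j-R\|^2\to0 .$$
*The tensor $R$ belongs to a finite set that does not depend on $\rho$ or $z^0$. If $j(k)$ minimizes $d_{j-1}$ over $k<j\le2k$, then $E^{j(k)}\to R$.*

*(ii) Suppose that $\{X^k\}$ is bounded. Then, for every $F$,*
$$\Delta_k=O(k^{-1/3}),\qquad\|S^k\|=O(k^{1/3}).$$
*If $F\notin\mathcal N$, then also $E^k\to R$, $S^k\in\mathcal K(R)$ for all large $k$, and*
$$\frac1k\sum_{j=1}^k\|E^j-R\|=O(k^{-1/3}).$$

*(iii) Suppose that the run does not escape. Then, for every $F$, it has finite length, it converges to a critical point, and $\Delta_k=o(1/k)$. If $F\notin\mathcal N$, then $\sum_k\|E^k-R\|<\infty$.*

*Proof.* (i) Lemma 2 and the Cauchy–Schwarz inequality give $\|z^k-z^0\|^2\le kG_0/\rho$. By Lemmas 3 and 4,
$$\sigma_k^2\le Ck\,d_{k-1}. \tag{9}$$
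Hence $\sum_k\sigma_k^2/k<\infty$. It follows that $\liminf\sigma_k=0$, so $G_\infty\in\Gamma(F)$ for every $F$. By Lemma 7, for all large $k$,
$$\Delta_k\le C\sigma_k\quad\text{for every }F,\qquad\|E^k-R\|\le C\sigma_k\quad\text{for }F\notin\mathcal N, \tag{10}$$
where $R=R_{G_\infty}$. The series in (i) therefore converges, and Kronecker's lemma gives convergence in quadratic mean. Since $d_{j(k)-1}\le\Delta_k/k$, (9) and (10) also give $\|E^{j(k)}-R\|^2\le C\Delta_k\to0$.

(ii) The following standard implication is used for $p>1$:
$$\Delta_k^p\le Cd_{k-1}\text{ for large }k\quad\Longrightarrow\quad\Delta_k=O(k^{-1/(p-1)}). \tag{11}$$
To see it, sum over $(k,2k]$ to get $k\Delta_{2k}^p\le C\Delta_k$. Then $x_k=k^{1/(p-1)}\Delta_k$ satisfies $x_{2k}^p\le Cx_k$, so it is bounded along powers of two. Monotonicity of $\Delta_k$ gives (11).

Since $X^k$ is bounded, Lemmas 3 and 4 give $\sigma_k\le Cd_{k-1}^{1/4}$. By (10), implication (11) applies with $p=4$, so $\Delta_k=O(k^{-1/3})$. Hölder's inequality yields
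$$\sum_{j=k}^{2k-1}d_j^{1/2}\le(k\Delta_k)^{1/2}=O(k^{1/3}),\qquad\sum_{j=k}^{2k-1}d_j^{1/4}\le k^{3/4}\Delta_k^{1/4}=O(k^{2/3}).$$
Summing over dyadic blocks proves the bound on $\|S^k\|$ and, by (10), the bound on the mean residual error.

For $F\notin\mathcal N$, (10) also gives $E^k\to R$. Then $\operatorname{dist}(2R,\partial g(S^k))\le s_k+2\|E^k-R\|\to0$, and (G2) gives $S^k\in\mathcal K(R)$ for large $k$.

(iii) The finite-length argument is the classical one (Attouch et al., 2010). Let $z^*$ be a cluster point. Then $G(z^*)=G_\infty$, and $z^*$ is critical by Lemma 3, (4) and the closedness of $\partial G$. If some $\Delta_k$ vanishes, the run is eventually constant, so assume that none does.

By Bolte et al. (2007, Theorem 3.1), a semialgebraic function that is continuous on its closed domain satisfies $|G-G(z^*)|^\theta\le C\operatorname{dist}(0,\partial G)$ near a critical point $z^*$, for some $\theta\in[0,1)$. Hence
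$$\Delta_j^\theta\le C\sqrt{d_{j-1}} \tag{12}$$
whenever $z^j$ lies in a fixed ball around $z^*$. Concavity of $t^{1-\theta}$ and the arithmetic–geometric mean inequality then give
$$2\sqrt{d_j}\le\sqrt{d_{j-1}}+C(\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}).$$
If (12) holds for $k\le j\le l$, it follows that
$$\sum_{j=k}^l\sqrt{d_j}\le\sqrt{d_{k-1}}+C\Delta_k^{1-\theta}. \tag{13}$$
Choose $k$ large with $z^k$ close to $z^*$. By (13), Lemma 2 and induction, the run never leaves the ball. Thus $\sum_j\sqrt{d_j}<\infty$, and the run has finite length and converges to $z^*$.

The run is now bounded, so $\sigma_k\le C\sqrt{d_{k-1}}$ is summable. By (10), so is $\Delta_k$, and so is $\|E^k-R\|$ when $F\notin\mathcal N$. A summable nonincreasing sequence is $o(1/k)$. ∎

**Remark 9.** The fit to the observed pixels is $\mathcal P_\Omega(L^k+S^k)=F-\mathcal P_\Omega E^k$, so every statement about $E^k$ transfers to it. The inclusion $S^k\in\mathcal K(R)$ confines the jumps of the foreground to a fixed set of edges, with fixed signs. Any random perturbation of $F$ that has a density, however small, avoids $\mathcal N$ with probability one.

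## 5. Case Study: A Static Scene with Flicker

This section shows that escape occurs with the temporal rank $r_3=1$ and the initialization used by Shen et al. (2022). It also shows that the rates in Theorem 8(ii) are sharp. The example exploits a mechanism familiar from de Silva and Lim (2008): a tangent vector to the set of rank-one tensors is a limit of differences of large rank-one tensors.

Let all pixels be observed. Call a start *standard* if
$$\|F-\Pi_{P^0}F\|\le\sqrt3\,\min_P\|F-\Pi_PF\|,\qquad S^0\in\{F-\Pi_{P^0}F,\ 0\}.$$
The inequality holds for the truncated higher-order SVD (De Lathauwer et al., 2000) and for any better Tucker approximation. Both choices of $S^0$ appear in Shen et al. (2022), and both give $L^0=\Pi_{P^0}F$.

**Theorem 10 (Divergence and sharpness).** *Let $I_2,I_3\ge2$, $r_3=1$ and $\bar\Omega=\emptyset$, with $r_1,r_2,\lambda,\rho$ arbitrary. There is a nonempty open set of videos on which every run with a standard start satisfies*
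$$\langle S^k,J\rangle\to-\infty,\qquad\liminf_k k^{1/3}\Delta_k>0,\qquad\limsup_k k^{-1/3}\|S^k\|>0 .$$
*If also $F\notin\mathcal N$, then $\liminf_k k^{1/3}\|E^k-R\|>0$.*

*Proof.* The proof has four parts.

*The videos.* Choose $\Lambda>0$ with $g(S)\le\Lambda\|S\|$ for all $S$, and put $\tau=40\Lambda$. Take unit vectors $b\perp e_2$ and $v\perp e_3$. Consider all $F$ with $\|F-F_\eta\|<\eta^2$, where
$$F_\eta=\tau\,e_1\otimes\big(\eta^{-1}e_2\otimes e_3+b\otimes e_3+e_2\otimes v-\eta\,b\otimes v\big).$$
The parameter $\eta>0$ is small. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $F$, the run and $k$.

The tensor $F_\eta$ is at distance $2\tau\eta$ from the rank-one tensor $\tau\eta^{-1}e_1\otimes(e_2+\eta b)\otimes(e_3+\eta v)$. For small $\eta$, a standard start therefore has $\|F-L^0\|\le4\tau\eta$ and $G_0\le4\Lambda\tau\eta$.

For $k\ge1$, Lemma 3 gives $\operatorname{dist}(0,\partial g(S^k))\le2\|E^k\|+s_k=o(1)$. By (G2), $S^k=c_kJ$. Thus
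$$\|L^k+c_kJ-F_\eta\|\le\delta:=\sqrt{G_0}+\eta^2,\qquad\delta^2\le5\Lambda\tau\eta. \tag{14}$$

*The mean of the background stays positive.* Drop the index $k\ge1$ and put $m=\langle L,J\rangle$. Define $B,B',x,y,w$ by
$$B=L(\cdot,\cdot,e_3)=me_1e_2^\top+B',\qquad L(e_1,e_2,\cdot)=me_3+w,$$
$$Be_2=me_1+x,\qquad B^\top e_1=me_2+y .$$
Then $B'\perp e_1e_2^\top$ and $w\perp e_3$. By (14),
$$\|B'-\tau e_1b^\top\|\le\delta,\qquad\|x\|\le\delta,\qquad\|y-\tau b\|\le\delta,\qquad\|w-\tau v\|\le\delta .$$
Since $r_3=1$, we have $mL=B\otimes(me_3+w)$. Pairing this identity with $e_1\otimes b\otimes v$ gives $m\cdot o(1)=\tau^2+o(1)$. Hence $|m_k|\ge1+2\tau$ for all $k\ge1$.

Moreover, $m_0=\tau/\eta+o(1)$, and $|m_{k+1}-m_k|=o(1)$ by Lemma 2. The sign therefore cannot change, and $m_k\ge1+2\tau$. Consequently $L=B\otimes u$, where $u=e_3+w/m$ and $\|u\|\le2$.

*A lower bound on the slope.* Put $\Theta=B'\otimes w+x\otimes y\otimes u$. Direct expansion shows that
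$$\Theta=L\times_3(we_3^\top)+L\times_2(ye_2^\top)-m\,L\times_1(e_1e_1^\top)+m^2J .$$
Since $\|L\|\le Cm$, Definition 1 gives $|\langle E,\Theta\rangle|\le Cm^2s$.

On the other hand, $E=F-cJ-L$, and
$$\langle F,B'\otimes w\rangle=-\tau^3\eta\,(1+o(1)),\qquad\langle J,B'\otimes w\rangle=0,\qquad\langle L,B'\otimes w\rangle=\frac{\|B'\|^2\|w\|^2}{m}\ge0 .$$
Also $|\langle E,x\otimes y\otimes u\rangle|\le4\tau\delta^2\le\tau^3\eta/2$. Hence $\langle E,\Theta\rangle\le-\tau^3\eta/4$ for small $\eta$. Fix such an $\eta$. By Lemma 3,
$$m_k^{-4}\le Cs_k^2\le Cd_{k-1}\qquad(k\ge1). \tag{15}$$

*Divergence and rates.* Since $d_k\to0$, (15) forces $m_k\to\infty$. Thus $c_k=\langle F-E^k,J\rangle-m_k\to-\infty$.

Here $X^k=F$, so Theorem 8(ii) gives $m_k=O(k^{1/3})$. By (15), $d_k\ge k^{-4/3}/C$, and summation gives $\Delta_k\ge k^{-1/3}/C$. Summing (15) over $(k,2k]$ and using $\Delta_k=O(k^{-1/3})$ gives $\max_{k<j\le2k}m_j\ge k^{1/3}/C$.

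Finally, if $F\notin\mathcal N$, then $\Delta_k=\|E^k\|^2-\|R\|^2\le C\|E^k-R\|$. ∎

## 6. Conclusion

The tenPAM iterates need not converge, even for complete data. For almost every video, the fit they produce nevertheless converges in quadratic mean, for every sampling pattern and every start. It converges in the ordinary sense when the completed video is bounded, and $k^{-1/3}$ is then the exact worst-case objective rate. Two questions are not settled here: ordinary convergence of the fit when $X^k$ is unbounded, and convergence of $P^k$ and $\tilde S^k$ along escaping runs.

## Appendix A. Further Theoretical Results

Throughout this appendix $r_3=1$ and $I_3\ge2$. Every background then has the form $L=B\otimes u$.

### Appendix A1. Boundedness of the Completed Video

Let $\Omega_t$ be the set of pixels observed in frame $t$. For $|t-t'|=1$, define $\phi(t,t')$ by the convex program
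$$\phi(t,t')=\inf_S\Big\{\sum_{p\in\Omega_t\cap\Omega_{t'}}\big(F(p,t)-S(p,t)\big)^2+g(S)\Big\}.$$
This is the cost of explaining part of frame $t$ by the foreground alone.

**Proposition 11.** *Suppose that every pixel is observed at least once, and that $G_{k_0}<\min_{|t-t'|=1}\phi(t,t')$ for some $k_0$. Then $\{X^k\}$ is bounded.*

*Proof.* Consider $k\ge k_0$, and write $\operatorname{osc}$ for maximum minus minimum. The tensor $V=L+cJ=X-E-\tilde S$ is bounded on $\Omega$. Hence $|u_t|\operatorname{osc}_{\Omega_t}B\le C$ for every $t$.

Let $|t-t'|=1$. The set $\Omega_t\cap\Omega_{t'}$ is nonempty because $\phi(t,t')>0$. Let $\beta$ be the oscillation of $B$ on this set, and let $p_0$ be one of its pixels. Adding the constant $L(p_0,t)$ to $S$ gives a competitor for $\phi(t,t')$, so
$$\phi(t,t')\le G_{k_0}+C|u_t|\beta .$$
Thus $|u_t|\beta\ge1/C$, while $|u_{t'}|\beta\le C$. All the numbers $|u_t|$ are therefore comparable.

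Consecutive sets $\Omega_t$ overlap, and together they cover all pixels. It follows that $\|u\|\operatorname{osc}B\le C$. Each frame of $V$ now has bounded oscillation and at least one bounded entry. Hence $V$ and $X$ are bounded. ∎

### Appendix A2. Linear Rate of Convergence

Suppose that a run converges to $z^*$, with $P_3^*=u^*u^{*\top}$, background $L^*=B^*\otimes u^*$ and residual $R$. Put
$$\mathcal V=\{\mathcal P_\Omega(B\otimes u^*+S):B\in\mathbb R^{I_1\times I_2},\ S\in\operatorname{span}\mathcal K(R)\}.$$
Call the temporal profile *identifiable* if $a\perp u^*$ and $\mathcal P_\Omega(B^*\otimes a)\in\mathcal V$ imply $a=0$. This condition concerns only $I_3-1$ directions. It does not require uniqueness of the background image, the foreground or the spatial subspaces.

**Theorem 12.** *Let $F\notin\mathcal N$, and suppose that a run converges to a point with identifiable temporal profile. Then $\|z^k-z^*\|=O(1/k)$ and $\Delta_k=O(k^{-3})$. If also $\operatorname{rank}B^*=\min(r_1,r_2)$, both quantities tend to zero at a linear rate.*

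*Proof.* Take $k$ large and drop the index. By (10), Lemma 4 and Theorem 8(ii), $\|E-R\|=O(s)$ and $S,S^*\in\mathcal K(R)$.

Write $L=B\otimes(u^*+a)$, where $a\perp u^*$ and $u^*+a$ spans the range of $P_3$. Then $a\to0$, $B\to B^*$ and $B=P_1BP_2$. Subtracting the data constraints at $z$ and $z^*$ gives
$$\operatorname{dist}\big(\mathcal P_\Omega(B^*\otimes a),\mathcal V\big)\le\|E-R\|+\|B-B^*\|\|a\| .$$
Identifiability therefore yields $\|a\|=O(s)$.

By (G1), $g=2\langle R,\cdot\rangle$ on $\mathcal K(R)$. Since $R\in\mathbb T_\Omega$ and $\langle R,L^*\rangle=0$, expanding $\|E\|^2$ around $R$ gives
$$\Delta_k=\|E-R\|^2-2\langle R,L\rangle .$$
Because $B\otimes a=L\times_3(au^{*\top})$, Definition 1 gives $\langle R,B\otimes a\rangle=O(s\|a\|)$. With the fixed matrix $M=R(\cdot,\cdot,u^*)$, it follows that
$$\Delta_k=-2\langle M,B\rangle+O(s^2). \tag{16}$$

The matrix $M'=E(\cdot,\cdot,u^*+a)$ equals $M+O(s)$. It satisfies $P_1M'P_2=0$, $M'B^\top=E_{(1)}L_{(1)}^\top$ and $M'^\top B=E_{(2)}L_{(2)}^\top$. Hence $P_1MP_2$, $MB^\top$ and $M^\top B$ are all $O(s)$.

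Let $B=\sum_i\beta_ip_iq_i^\top$ be a singular value decomposition with $\beta_i>0$. Then $|p_i^\top Mq_i|\le Cs$, and $\|Mq_i\|+\|M^\top p_i\|\le Cs/\beta_i$. With the pseudoinverse $M^+$, we also have $p_i^\top Mq_i=(M^\top p_i)^\top M^+(Mq_i)$. Thus
$$\beta_i|p_i^\top Mq_i|\le C\min(s\beta_i,\ s^2/\beta_i)\le Cs^{3/2}.$$
By (16) and Lemma 3, (12) holds with $\theta=2/3$. Then (11) with $p=4/3$ gives $\Delta_k=O(k^{-3})$, and (13) gives $\|z^k-z^*\|=O(1/k)$.

If $\operatorname{rank}B^*=\min(r_1,r_2)$, all the $\beta_i$ are bounded away from zero. Then $\Delta_k\le Cs_k^2\le C(\Delta_{k-1}-\Delta_k)$, so $\Delta_k$ decreases geometrically. Inequality (13) with $\theta=1/2$ gives the linear rate for the iterates. ∎

**Remark 13.** Identifiability has a simple sufficient condition. Suppose that $u^*$ has no zero entry. Link two frames if both observe a pair of pixels on which $B^*$ takes different values, while every $S\in\mathcal K(R)$ takes equal values on that pair within each of the two frames. If $\mathcal P_\Omega(B^*\otimes a)\in\mathcal V$, subtracting the values at the two pixels shows that $a_t/u_t^*$ agrees on linked frames. If the links connect all frames, then $a$ is a multiple of $u^*$, so $a=0$.
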